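# THE WASTED SPACE IN AN OPTIMUM PACKING OF UNIFORMLY DISTRIBUTED BOXES

Claude

*Autonomous unpublished manuscript*

## Abstract

We study axis-parallel packings of $n$ boxes into unit cubes of fixed dimension $d$, when all side lengths are independent and uniform on $[0,1]$. We determine the order of the expected wasted space in an optimum packing. For $d=2$ it is $\Theta(n^{1/2})$, the same as in one dimension. For $d\ge3$ it is $\Theta(n^{1-\gamma})$, where

$$\gamma=\frac{2^{d+1}-2}{d\,(3\cdot2^{d-1}-1)};$$

in three dimensions this is $\Theta(n^{19/33})$. The classical bounds obtained from matching are $O(n^{1/2}\log^{3/4}n)$ and $O(n^{1-1/d})$, so they are not tight for any $d\ge2$. The gain comes from pinwheel patterns, and we show that for $d\ge3$ no guillotine packing can achieve it. Our upper bound is an existence proof, with no claim about running time.

## 1. Introduction

Fix a dimension $d$. We are given $n$ boxes, and must place them without overlap, with sides parallel to the axes, in as few unit cubes as possible. Boxes are not rotated unless we say so. The $dn$ side lengths are independent and uniform on $[0,1]$, and OPT denotes the least number of bins. The expected total volume is $n/2^d$, so $E[\mathrm{OPT}]-n/2^d$ is the expected wasted space.

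For $d=1$, Lueker [Lu82] showed that this quantity is $\Theta(n^{1/2})$; see also Knödel [Kn81]. The upper bound comes from pairing items of nearly complementary size. Karp, Luby and Marchetti-Spaccamela [KLM84] extended the pairing idea to higher dimensions, putting one box in each corner of a bin. Their approach wastes $O(n^{1-1/d})$ for $d\ge3$. For $d=2$ it is governed by up-right matching, whose cost is $\Theta(n^{1/2}\log^{3/4}n)$ [Sh86, RT88, LS89]. Rhee and Talagrand [RT91] studied the leading term for general distributions, Coffman and Shor [CS93] studied packing into a strip, and Lazarev [La26] recently analyzed algorithms built up one dimension at a time. For background see [CL91]. To our knowledge, the order of the waste in an *optimum* packing has not been determined for any $d\ge2$.

Here we determine it for all $d\ge 2$. The cube has $V=2^d$ corners and $G=d2^{d-1}$ edges. Put

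$$\kappa=\frac{G}{V-1},\qquad \gamma=\frac{2}{d+\kappa}.$$

We prove that

$$E[\mathrm{OPT}]=n/2^d+\Theta\big(n^{\max(1/2,\;1-\gamma)}\big).$$

For $d=2,3,4$ the exponent is $1/2$, $19/33$, $31/46$.

The exponent has a simple explanation. Four rectangles can be arranged as a pinwheel around a small hole. If the cuts are offset by $\delta^{1/2}$, the hole has area only $\delta$. A bin with waste $\delta$ therefore needs accuracy $\delta$ along each of its $G$ edges, but only accuracy $\delta^{1/2}$ in $G-d$ further parameters. There are about $n^V\delta^{G+(G-d)/2}$ such bins to choose from, and this is of order $n$ when $\delta=n^{-\gamma}$. Most of our work goes into showing that at this threshold nearly all the boxes can be packed at once. For this we borrow two ideas from the theory of designs, iterative absorption and the reweighting of a hypergraph to make it regular; see [GKLO23].

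We use the following facts.

**Fact 1** (Bernstein; Freedman [Fr75]). Let $X$ be either

- the sum of a $[0,1]$-valued function over the points of a Poisson process, with $E[X]\le v$, or
- a sum of martingale differences, bounded by 1 in absolute value, whose conditional variances total at most $v$.

Then $P\{|X-E[X]|>x\}\le2\exp(-x^2/(2v+2x))$.

**Fact 2** (Kim and Vu [KV00]). Let $X$ be a multilinear polynomial of degree at most $k$, with nonnegative coefficients, in $m$ independent 0-1 variables. Suppose every partial derivative of positive order has expectation at most $L$. Then for $\tau>1$,

$$P\Big\{|X-E[X]|>C_k\,\tau^k\sqrt{L\max(L,E[X])}\Big\}\le C_k\,m^{k-1}e^{-\tau}.$$

**Fact 3.** A set $S$ of corners with $2\le|S|<V$ spans $e(S)<\kappa(|S|-1)$ edges. (Indeed $e(S)\le\frac12|S|\log_2|S|$ [Ha76], and $x\log x/(x-1)$ is strictly increasing.)

The next fact is a consequence of a theorem of Delcourt and Postle [DP22, DP24]. The *codegree* of two vertices of a hypergraph is the number of hyperedges containing both.

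**Fact 4.** Let $d\ge2$ and $\eta>0$, and let $\Delta$ be sufficiently large. Suppose a $V$-uniform hypergraph has degrees at most $\Delta+\Delta^{3/4}$ and codegrees at most $\Delta^{3/4}+1$. Let $U$ be a set of vertices of degree at least $\Delta-2\Delta^{3/4}$, and let $V-1$ partitions of $U$ be given. Then some matching leaves at most $\eta|P|+\Delta$ vertices uncovered in every class $P$ of every partition.

**Fact 5.** Let $d\ge3$. Label each edge $e$ of the cube with a number $t_e\in[0,1]$. Consider the labelings in which every square face, with parallel pairs of edges $e,e'$ and $f,f'$, satisfies $|t_e-t_{e'}|\,|t_f-t_{f'}|\le\delta$. These form a set of volume $O(\delta^{(G-d)/2})$.

Facts 4 and 5 are proved in the Appendix. Throughout, $d\ge2$ is fixed and $n$ is large.

## 2. The packing and its analysis

We identify the corners with the vectors $u\in\{0,1\}^d$. If a box with sides $x_i$ is pushed into corner $u$, its *tip* is its vertex opposite to $u$. The tip has coordinates $t_i=x_i$ where $u_i=0$, and $t_i=1-x_i$ where $u_i=1$.

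Let $A$ be the skew-symmetric $d\times d$ matrix with $A_{ij}=2^{i+j}$ for $i<j$. It describes a pinwheel in $d$ dimensions.

**Lemma 1.** Let $s>0$ and $b\in\mathbb Z^d$. Suppose that for each $u$ the box at corner $u$ has its tip $t(u)$ in $s(b+Au)+[0,s]^d$. Then boxes at nonadjacent corners do not overlap.

*Proof.* Let $u,v$ be nonadjacent and $z=v-u$. Since $z$ has at least two nonzero entries, each $(Az)_i$ is a nonempty signed sum of distinct powers of 2, and so is a nonzero integer. Also $\sum_iz_i(Az)_i=0$. Hence $z_i(Az)_i\ge1$ for some $i$. For this $i$ we have $z_i\,(t_i(v)-t_i(u))\ge0$, so the two boxes are separated in direction $i$. ∎

If $u$ and $v$ differ only in coordinate $i$, then $(Au)_i=(Av)_i$. What remains is therefore a matching problem: along each edge in direction $i$, the two tips should nearly agree in coordinate $i$.

**One round of matching.** We first treat a discrete version of this problem. Each item has a corner and a *word* in $\{1,\dots,q\}^d$, and is either *old* or *fresh*. For $1\le r\le d$, an *$r$-cell* consists of the words with prescribed letters in $r$ given positions. A 1-cell is called a *slice*.

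A *group* is a set of $V$ items, one at each corner, such that at most one of them is old, and the items at the ends of each edge in direction $i$ have the same $i$th letter. Put $B=(\log n)^{16V}$.

**Lemma 2.** For every $\eta>0$ there are $\xi>0$ and $0<\alpha_0\le1/30$ such that the following holds for fixed $c>0$ and large $n$. Let $\mu\ge n^c$, $N=\mu q\le n$, and $\alpha=q^\kappa/N\le\alpha_0$. Let the numbers of fresh items with given corner and word be independent Poisson variables of mean $Nq^{-d}$. Let the old items be fixed, and suppose that

(a) at each corner, every $r$-cell has at most $(Nq^{-r}+B)/(2G)$ old items;

(b) at each corner, every word has at most $1/\alpha$ old items;

(c) at the two ends of any edge in direction $i$, the numbers of old items with a given $i$th letter differ by at most $\xi\mu$.

Then with probability at least $1-n^{-5}$ there are disjoint groups which leave at most $\eta(Nq^{-r}+B)$ items in every $r$-cell at every corner.

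*Proof.* Let $\Delta$ be a large constant, $\xi=1/\Delta$ and $\alpha_0=1/(2\Delta)$. Constants implied by $O(\cdot)$ do not depend on $\Delta$. Replace each Poisson variable by a sum of $n^{20}$ independent indicators, each representing a potential item. This changes probabilities by $O(n^{-18})$.

We choose a random set of groups in which every item has expected degree close to $\Delta$. For an edge $e$ in direction $i$, let $\mu h_e(a)$ be the number of old items with $i$th letter $a$, averaged over the two ends of $e$. Let $\lambda N$ be the number of old items at corner $0$. By (a), $h_e$ and $\lambda$ lie in $[0,1/G]$. By (c), every corner has $(\lambda+O(\xi))N$ old items, and every $h_e$ has mean $\lambda+O(\xi)$.

A group gives each edge $e$ a letter $a_e$. Define

$$w=1+(G-V+1)\lambda-\sum_eh_e(a_e)\in[0,2],\qquad \beta=\alpha^{V-1}=q^G/N^{V-1}.$$

Independently *select* each group of fresh items with probability $\Delta\beta w$, and each group containing an old item with probability $\Delta\beta$.

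Let $Q$ be a set of at most $3V$ potential items. Condition on their presence, and on the selection of any groups inside $Q$. We claim:

(i) for $y\in Q$, the expected number of selected groups meeting $Q$ in $y$ alone is $\Delta+O(1)$;

(ii) the expected number of selected groups meeting $Q$ in two or more items is $O(1)$.

Compatible items at a set $S$ of corners fix the letters of $d|S|-e(S)$ edges. So $\beta$ times the expected number of their completions by fresh items is

$$p(S)=\beta\,q^{G-d|S|+e(S)}(Nq^{-d})^{V-|S|}=N^{1-|S|}q^{e(S)}.$$

This equals 1 if $|S|=1$. If $2\le|S|<V$, it is at most a negative power of $n$, by Fact 3 and $q^\kappa\le N$.

Claim (i) follows at once if $y$ is old. Suppose $y$ is fresh, at corner $v$. After division by $\Delta$, and up to errors $O(\xi)$, the contributions are as follows.

- The groups of fresh items contribute the mean of $w$, which is $1+(G-V+1)\lambda-\sum_{e\ni v}h_e(a_e)-(G-d)\lambda$.
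- The groups with an old item adjacent to $v$ contribute $\sum_{e\ni v}h_e(a_e)$.
- The groups with an old item elsewhere contribute $(V-1-d)\lambda$.

These add up to 1. Excluding the other members of $Q$ changes the sum by $o(1)$. This proves (i).

For (ii), fix the intersection with $Q$, and let $S$ be its set of corners. If $|S|=V$ there is at most one group. Otherwise the fresh completions contribute at most $2\Delta p(S)=o(1)$. Now consider completions with an old item at a corner $u$ having $r$ neighbors in $S$. If $|S|<V-1$, they contribute at most

$$\Delta(Nq^{-r}+B)\,p(S\cup\{u\})=\Delta p(S)+\Delta B\,p(S\cup\{u\})=o(1).$$

If $|S|=V-1$, they contribute at most $\Delta\beta/\alpha\le1$ by (b). This proves (ii).

Let $\deg y$ count the selected groups containing $y$. Let $\Phi(y)$ be $(\deg y-\Delta)^2$ plus the number of ordered pairs of distinct selected groups which share $y$ and some other item. Applying (i) and (ii) twice shows that $\deg y$ has first and second factorial moments $\Delta+O(1)$ and $(\Delta+O(1))^2$, and that $E[\Phi(y)]=O(\Delta)$. The same holds given the selection of one group containing $y$. Therefore

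$$\Psi(y)=\Delta^{-3/2}\Phi(y)+\Delta^{-9/4}\sum_{g\ni y}\sum_{z\in g}\Phi(z),$$

where $g$ runs over selected groups, has expectation $O(\Delta^{-1/4})$ given that $y$ is present.

Fix a corner and an $r$-cell, and put $X=Nq^{-r}+B$. The sum of $\Psi(y)$ over the items of the cell is a fixed linear combination of polynomials in our indicators. Each polynomial counts connected systems of at most three selected groups with a marked item in the cell, and has degree at most $3V+3$. By adding the groups one at a time and using (i) and (ii), we see that its mean is $O(\Delta^3X)$ and its expected partial derivatives are $O(\Delta^3)$. Fact 2 with $\tau=\log^2n$ bounds its deviation by a constant times $(\log n)^{6V+6}X^{1/2}$, which is $o(X)$. So if $\Delta$ is large, then with probability at least $1-n^{-6}$ every cell has at most $3X$ items, of which at most $\eta X/2$ have $\Psi>1$.

Delete all selected groups containing an item with $\Phi>\Delta^{3/2}$. The remaining groups have degrees at most $\Delta+\Delta^{3/4}$ and codegrees at most $\Delta^{3/4}+1$. An item with $\Psi\le1$ had degree at least $\Delta-\Delta^{3/4}$, and has lost at most $\Delta^{3/4}$ groups. Apply Fact 4, with $\eta/10$ in place of $\eta$, to the set of these items. Use one partition for each nonempty set of positions, whose classes are the corresponding cells at the various corners. ∎

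**Levels and stages.** We apply Lemma 2 repeatedly, with fewer items and coarser words each time. The items left by one round are the old items of the next.

Put $\varepsilon=1/100$. Let $s_0$ be a power of 2 which is within a factor 2 of $n^{-1/4}$ if $d=2$, and of $Cn^{-\gamma/2}$ if $d\ge3$. Here $C$ is a large constant. For $k=0,\dots,K$ let $s_k=2^ks_0$, where $s_K$ is a small constant. Define

$$W_k=\theta\big(ns_0^2\,2^{-\varepsilon k}+n^{1/2}s_k^{\varepsilon}\big),\qquad D_k=(ns_k^{d+1})^{1/2}s_k^{-\varepsilon},$$

with $\theta$ chosen below. Level $k$ will be charged $O(W_k)$ extra bins, and

$$\sum_kW_k=O(ns_0^2+n^{1/2}).\tag{1}$$

At *level* $k$ we write $s=s_k$ and $D=D_k$, and cut the space $[0,1]^d$ of tips into *blocks* of side $s$. For $b\in\mathbb Z^d$, take at each corner $u$ the block $s(b+Au)+[0,s]^d$. If all $V$ of these lie in $[0,1]^d$, they form a *batch*.

The level has *stages* $j=0,\dots,\log_2(1/s)$. At stage $j$ we put

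$$\ell=2^js^2,\qquad q=s/\ell,\qquad m_{kj}=W_k2^{-\varepsilon j}/\ell,\qquad\rho_{kj}=100\,dqD/s^d.$$

Each block is cut into $q^d$ cubes of side $\ell$, and the cube containing an item's tip gives its word. The parameters of Lemma 2 will be $N=m_{kj}s^d$ and $\mu=N/q$.

Choose $\theta$ so that $V\sum_{k,j}(m_{kj}+\rho_{kj})=n$. Take $\eta=1/(20GV)$, let $\xi$ and $\alpha_0$ come from Lemma 2, and let $\zeta$ be a constant much smaller than $\xi$ and $\eta$. We check in the Appendix that $\theta=\Theta(1)$, and that for suitable $C$, $s_K$ and $c>0$, at every stage,

$$\mu\ge n^c,\qquad D\ge n^c,\qquad D\le\zeta\mu,\qquad (D/s)^{1/2}\le n^{-c}\mu,\tag{2}$$

$$\alpha\le\alpha_02^{-(k+j)/4},\qquad\text{and }\alpha\le n^{-c}\text{ if }d=2.\tag{3}$$

We may assume that the number of boxes is Poisson with mean $n$, since this changes $E[\mathrm{OPT}]$ by at most $n^{1/2}$. Give each box a random corner and a random class. There are two classes for each stage $(k,j)$: the *fresh class*, of intensity $m_{kj}$ at each corner, and the *pool*, of intensity $\rho_{kj}$.

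Add $\ell$, modulo 1, to every side of every box in the fresh class $(k,j)$. If some side wraps around, put the real box in a bin by itself and keep the modified box as a dummy. By (1) this costs $O(\sum_kW_k)$ bins on the average. From now on we work with the modified boxes, whose tips form independent homogeneous Poisson processes.

*Every group within a batch fits in one bin*, once dummies are dropped and true sizes restored. Nonadjacent boxes are disjoint by Lemma 1. Two adjacent modified boxes overlap by at most $\ell$ in the direction of their edge. At least one of them is fresh, so it is either a dummy or really shorter by $\ell$.

The construction is as follows.

```
procedure BOXPACK;
begin
   for k := 0 step 1 until K do
      begin
         the old items are those passed on by level k-1 (none if k = 0);
         for each stage j of level k do
            begin
               bring in the fresh class (k,j);
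               if q > 1 then in each batch pack the groups given by Lemma 2;
               BORROW: in each block, at each corner, add some items
                  from pool (k,j) to the old items;
               if q = 1 then in each batch split all unpacked items
                  into groups, and pack them;
               declare the unpacked fresh items old;
            end;
         BORDER: pack the items of the blocks which lie in no batch;
         pass on the unborrowed items of the pools of level k;
      end;
   put each item passed on by level K in a bin by itself;
end;
```

If a condition required below fails, we *stop* and put every unpacked item in a bin by itself. A reason for stopping is *rare* if its total probability is $O(n^{-2})$. By the Cauchy–Schwarz inequality, such a reason costs $O(1)$ bins on the average. Failure of the conclusion of Lemma 2 is rare, because the old items of a stage are independent of its fresh class.

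**The step BORROW.** This step evens out the numbers of items in the slices. The fluctuations are thereby transferred to the pools, and so to the next level.

Fix a corner. Let $Y_{kj}$ be the fresh class $(k,j)$, together with the items passed on to level $k$ if $j=0$. We define deterministic numbers recursively, starting from $\iota_0=0$:

$$\nu_{k0}=m_{k0}+\iota_k,\qquad\nu_{kj}=m_{kj}\quad(j\ge1),$$

$$M_{kj}=\lceil\nu_{kj}s^d+10\,dqD\rceil,\qquad\iota_{k+1}=\sum_j\big(\nu_{kj}+\rho_{kj}-M_{kj}s^{-d}\big).$$

Here $\iota_k$ is the nominal intensity of the items passed on to level $k$. We require:

(∗) In every slice of every block, the number of fresh items is within $D/2$ of $\mu$. At stage 0, the number of items passed on to level $k$ in the slice is within $D/2$ of $\iota_ks^{d+1}$.

Suppose a block contains $y$ items of $Y_{kj}$, of which $y_i(a)$ have $i$th letter $a$. We borrow $T=M_{kj}-y$ items. By (∗), $9dqD\le T\le12dqD$. Consider the function

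$$f(x)=1-\frac qT\sum_{i=1}^d\Big(y_i(a_i(x))-\frac yq\Big)$$

on the block, where $a_i(x)$ is the $i$th letter of $x$. It has mean 1, and by (∗) its values lie in $[1/2,3/2]$.

Mark each pool item $x$ in the block with probability $f(x)/2$, and borrow $T$ of the marked items at random. The number marked is Poisson with mean $50dqD$, so a shortage is rare. Given the past, the borrowed tips are independent, with density proportional to $f$. The expected number of them in slice $(i,a)$ is

$$M_{kj}/q-y_i(a).\tag{4}$$

In particular, every block receives exactly $M_{kj}$ items at stage $(k,j)$, and each of its slices receives $M_{kj}/q$ in conditional expectation.

**Lemma 3.** The probability of stopping at level $k$ because of (∗) is $O(s^{-d-1}\exp(-c's^{-\varepsilon}))$, for a constant $c'>0$.

*Proof.* Let $Z$ be a slice of stage $(k,0)$, in direction $i$. Its volume is $|Z|=s^{d+1}$. For $k'<k$, let $\varphi_{k'j}$ be obtained by averaging the indicator of $Z$ over each direction-$i$ slice of stage $(k',j)$. This function has values in $[0,1]$ and integral $|Z|$. Since $Z$ is a union of slices of stage $(k',0)$, the function $\varphi_{k'0}$ is the indicator of $Z$ itself.

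The set $Z$ restricts only the $i$th coordinate within any block of level $k'$ that it meets. So by (4), the number of items borrowed in $Z$ at stage $(k',j)$ has conditional expectation

$$M_{k'j}\,s_{k'}^{-d}\,|Z|-\sum_{x\in Y_{k'j}}\varphi_{k'j}(x).$$

The items passed on by a level are its pool items less its borrowed items. By induction on $k'$, the number passed on to level $k$ in $Z$, minus $\iota_k|Z|$, is therefore the difference of two terms.

- The first is a centered Poisson sum over the earlier classes. It counts the pool items in $Z$, and adds $\varphi_{k'j}$ over the fresh class $(k',j)$. Before centering, its mean is at most $n|Z|$.
- The second is a martingale, with one centered indicator for each borrowed item. Its conditional variances total at most $\sum_{k'<k}\sum_j\rho_{k'j}|Z|\le n|Z|$.

By Fact 1, each term exceeds $D/4$ in absolute value with probability at most $2\exp(-c's^{-\varepsilon})$. The same bound applies to the fresh counts, since $\mu\le ns^{d+1}$. There are $O(s^{-d-1})$ slices in all the stages of the level. ∎

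If we stop at level $k$, the unpacked items belong to the pools of level $k-1$ or to classes of level at least $k$. The total size of these classes is Poisson with mean $O(W_k/s^2)$. By Lemma 3 and Cauchy–Schwarz, such a stop costs $O(W_k)$ bins on the average.

**The hypotheses of Lemma 2.** We now show that (a), (b) and (c) hold at every stage, apart from rare events.

For (a), Fact 1 shows that each pool, or union of the pools of a level, has at most twice its expected number of items, plus $\log^2n$, in each relevant cell. By (2), $\rho_{kj}\le100d\zeta m_{kj}$. At stage 0 the old items come from the pools of the previous level, whose total intensity is $O(\zeta m_{k0})$, so (a) holds.

At a later stage, an $r$-cell is a union of $2^r$ earlier $r$-cells, and $N$ has decreased by the factor $2^{1+\varepsilon}$. In terms of the new parameters, the previous use of Lemma 2 left at most $4\eta Nq^{-r}+V\eta B$ items in the cell. Borrowing added at most $O(\zeta Nq^{-r})+\log^2n$. So (a) holds again. This argument also applies to the last stage, where $q=1$.

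Condition (b) follows from (a) if $\alpha\le1/B$, since $Nq^{-d}\le1/\alpha$. If $\alpha>1/B$, then (3) shows that $d\ge3$ and $\ell\le B^8s_0^2$. Since $d\gamma\ge14/11$, we get $n\ell^d\le n^{-1/4}$. It is rare for any cube of such a stage to contain more than 30 tips, and $30\le1/\alpha$.

Condition (c) holds at stage 0 by (∗) and (2). At a later stage, each slice is a union of slices of the earlier stages of the level. Hence the groups already packed have removed equally many items from the two slices being compared. By (4) and Fact 1, each earlier stage supplied these two slices with numbers of items differing by $O((D/s)^{1/2}\log n)$. There are $O(\log n)$ earlier stages, so (c) follows from (2).

At the last stage, after borrowing, the $V$ blocks of a batch contain exactly the same number of unpacked items, and this number is at least $\mu-D$. The total number of old items among them is at most

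$$V\Big(\frac{\mu+B}{2G}+12dD\Big)\le\mu-D.$$

We can therefore put the old items in different groups and complete all the groups with fresh items. Thus every item brought into a batch is packed in a bin with $V$ items.

**The step BORDER.** Let $z=1/s$, and index the blocks by $\{0,\dots,z-1\}^d$. Each block, at each corner, has received exactly $M=\sum_jM_{kj}$ items, and $Mz^{d-2}=O(W_k)$. We can thus afford to pack the contents of $O(z^{d-2})$ blocks one item to a bin.

A block at corner $u$ lies in a batch exactly when, for every $i$, its $i$th index lies in a certain interval $I_{u,i}$. This interval does not depend on $u_i$. It contains $J=[w,z-1-w]$, where $w$ is a constant depending on $A$.

Among the blocks in no batch, pack singly the items of those having two or more indices outside $J$. The others form $O(1)$ *layers*. In a layer, $u$ and $i$ are fixed, the $i$th index is a fixed value outside $I_{u,i}$, and the other indices range over $J$. Changing $u_i$ pairs off the layers, and paired layers have equally many items.

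In one layer of each pair, all boxes have $i$th side at most $ws$. These can be stacked in $O(Mz^{d-2})$ bins.

In the other layer, ignore direction $i$. Give a side the index $a$ if its length lies in $[as,(a+1)s]$. Since $J$ is symmetric, each vector of side indices in $J^{d-1}$ belongs to exactly $M$ boxes. Sides with indices $a$ and $z-2-a$ have total length at most 1. Pack singly the boxes having an index equal to $z-1-w$ or $z/2-1$. The remaining index vectors fall into orbits of size $2^{d-1}$ under the reflections $a\mapsto z-2-a$ of single coordinates. One box from each member of an orbit can be put in a common bin.

So a pair of layers uses one bin for every $2^d$ of its items, plus $O(W_k)$ bins.

Finally, level $K$ passes on $O(W_K)$ items on the average, since $s_K$ is constant. Altogether we have used one bin for every $2^d$ items, plus $O(\sum_kW_k)$ bins on the average. By (1) we obtain

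**Theorem 1.** For independent uniform sides, $E[\mathrm{OPT}]\le n/4+O(n^{1/2})$ if $d=2$, and $E[\mathrm{OPT}]\le n/2^d+O(n^{1-\gamma})$ for each fixed $d\ge3$.

## 3. A lower bound

We now show that Theorem 1 is tight. The first step is to see that a packing with little waste must consist largely of bins with one box in each corner.

Put $a=1/(20dV^2)$, and let $0<\delta<(a/3)^d$. Call a bin *good* if its boxes have all their sides in $[a,1-a]$ and it wastes at most $\delta$. Call it *tight* if, in addition, it holds exactly $V$ boxes.

In a good bin, each corner cube of side $a/3$ meets some box. Suppose a box meets the cube at corner $u$, and $u_i=0$. Then its extent in direction $i$ contains $[a/3,a]$ and ends by $1-2a/3$. The mirror statement holds if $u_i=1$. So no box meets two corner cubes, and a good bin holds at least $V$ boxes.

**Lemma 4.** With probability $1-o(1)$, every packing with total waste at most $an\delta$ has at least $n/(2V)$ tight bins.

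*Proof.* With probability $1-o(1)$, the total volume is at least $n/V-an$, and at most $3dan$ boxes have a side outside $[a,1-a]$. At most $an$ bins waste more than $\delta$. So at least $n/V-5dan$ bins are good. Each of them holds at least $V$ of the $n$ boxes, so at most $5dVan$ of them hold more than $V$. This leaves at least $n/V-10dVan=n/(2V)$ tight bins. ∎

**Theorem 2.** For independent uniform sides, $E[\mathrm{OPT}]\ge n/2^d+\Omega(n^{1/2})$ for each fixed $d\ge2$, and $E[\mathrm{OPT}]\ge n/2^d+\Omega(n^{1-\gamma})$ for each fixed $d\ge3$. Both bounds remain valid if boxes may be rotated through right angles.

*Proof.* For the first bound we use the two quantities considered in [Lu82]. Let $L$ be the number of boxes with all sides greater than $1/2$, and let $T$ be the total volume. Both have mean $n/V$, and $\mathrm{OPT}\ge\max(L,T)$. Hence

$$E[\mathrm{OPT}]\ge n/V+\tfrac12E|L-T|.$$

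Since $L-T$ is a sum of $n$ independent copies of a nonconstant bounded variable of mean zero, $E|L-T|=\Omega(n^{1/2})$.

Now let $d\ge3$, and consider a tight bin. It has one box for each corner. The boxes for corners $u$ and $v$ are separated in some direction $i$. By the description above, $u_i\ne v_i$, and their $i$th sides add up to at most 1. We may therefore push all the boxes into their corners without creating an overlap.

Let $e$ be an edge in direction $i$. Let $t_e$ be the $i$th side of the box at its lower end, and let $g_e\ge0$ be the gap between the boxes at its two ends. The $2G$ numbers $t_e,g_e$ determine the $dV$ sides by a linear change of variables which preserves volume.

A column of cross-section $a^{d-1}$ along $e$ meets only the two boxes at its ends, so $g_e=O(\delta)$. Similarly, the region within distance $a$, in each remaining coordinate, of a square face meets only the four boxes of that face. So these four boxes leave uncovered an area $O(\delta)$ of the face.

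Let $e,e'$ and $f,f'$ be the parallel pairs of edges of the face, suitably ordered. The area covered is

$$t_et_f+(1-t_e)t_{f'}+t_{e'}(1-t_f)+(1-t_{e'})(1-t_{f'})+O(\delta)
=1+(t_e-t_{e'})(t_f-t_{f'})+O(\delta).$$

Hence $|t_e-t_{e'}|\,|t_f-t_{f'}|=O(\delta)$ for every face.

By Fact 5, the expected number of $V$-tuples of boxes which can form a tight bin is

$$O\big(n^V\delta^{G}\delta^{(G-d)/2}\big)=O\big(n\,(n\delta^{1/\gamma})^{V-1}\big).$$

Take $\delta=cn^{-\gamma}$ with $c$ small. By Markov's inequality, with probability at least $3/4$ there are fewer than $n/(2V)$ such tuples. By Lemma 4, with probability at least $1/2$ every packing then wastes more than $an\delta$.

Rotations do not affect $L$ or $T$, and multiply the bound on the number of tuples by at most $(d!)^V$. ∎

## 4. A bound on the behavior of guillotine packings

A packing is a *guillotine* packing if each bin can be divided recursively, by cuts perpendicular to the axes which cross no box, until every piece contains at most one box. Packings built from shelves and layers are of this kind. For $d\ge3$ they fall short of the optimum by a power of $n$.

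**Theorem 3.** For independent uniform sides and fixed $d\ge3$, the best guillotine packing uses $n/2^d+\Omega(n^{1-1/d})$ bins on the average.

*Proof.* Consider a tight bin, with $\delta$ small. Some piece $R$ is cut, say in direction $i$, into two pieces containing one box each. Each of these pieces wastes at most $\delta$. So in every direction $j\ne i$, both boxes are within $O(\delta)$ of the length of $R$.

If their corners differed in such a coordinate $j$, then $R$ would have length at least $1-2a/3$ in that direction, while the boxes have length at most $1-a$. This is impossible for small $\delta$. Thus the corners are adjacent along an edge in direction $i$. As in the proof of Theorem 2, the $i$th sides then add up to $1-O(\delta)$.

The expected number of pairs of boxes satisfying these $d$ conditions is $O(n^2\delta^d)$. Take $\delta=cn^{-1/d}$ with $c$ small, and apply Markov's inequality and Lemma 4. ∎

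Since $\gamma>1/d$, an optimum packing does better. Combining Theorems 1 and 2 gives our main result.

**Theorem 4.** Let all sides be independent and uniform on $[0,1]$, and let $d$ be fixed. For axis-parallel packings, with or without rotations through right angles,

$$E[\mathrm{OPT}]=\begin{cases}n/4+\Theta(n^{1/2}),&d=2,\\[2pt] n/2^d+\Theta(n^{1-\gamma}),&d\ge3,\end{cases}
\qquad\text{where }\gamma=\frac{2^{d+1}-2}{d\,(3\cdot2^{d-1}-1)}.$$

## 5. Other distributions

Our construction relies on the uniform distribution being unchanged by shifts, as well as by the reflections $x\mapsto1-x$. The lower bound relies on the average bin holding $2^d$ boxes. With smaller boxes, say with sides uniform on $[0,1/2]$, bins can hold more boxes in many more patterns, and we do not know the exponent. Even for the distribution studied here, it remains to find a simple and fast algorithm attaining the bounds of Theorem 4.

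## Appendix

**Proof of Fact 4.** We use the following theorem of Delcourt and Postle, proved in [DP22] and stated in this form as [DP24, Theorem 2.8].

> For $r\ge2$ and $0<\beta<1$ there is $\sigma>0$ such that the following holds for all large $D$. Let an $r$-uniform hypergraph with degrees as below and codegrees at most $D^{1-\beta}$ be the edge-disjoint union of $H_1$ and $H_2$, whose vertex sets intersect in $U$. Suppose every edge of $H_2$ has exactly one vertex in $U$. In $H_1$, suppose all degrees are at most $D$, and those in $U$ are at least $D-D^{1-\beta}$. In $H_2$, suppose the degrees outside $U$ are at most $D$, and those in $U$ are at least $D^{1-\sigma}$. Then some matching covers $U$.

Let $H_1$ be the given hypergraph. Put $g=\lceil1/\eta\rceil$ and $t=\lfloor(\Delta/g)^{1/(V-1)}\rfloor$. Cut every class of every partition into chunks of $gt$ vertices, allowing one smaller chunk per class. Give each chunk $t$ new vertices, called its tokens. An edge of $H_2$ consists of a vertex $y\in U$ and one token from each of the $V-1$ chunks containing $y$.

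In $H_2$, each vertex of $U$ has degree $t^{V-1}\ge\Delta/(2g)$. Each token has degree at most $gt^{V-1}\le\Delta$, and all codegrees are at most $gt^{V-2}\le\Delta/t$. So the theorem applies with $r=V$, $D=\Delta+\Delta^{3/4}$ and $\beta=1/(2V)$.

In the resulting matching, at most $t$ vertices of each chunk are covered by edges of $H_2$. Discarding these edges uncovers at most $|P|/g+t$ vertices of a class $P$. ∎

**Proof of Fact 5.** For each direction $i$, form a graph $\Gamma_i$ whose vertices are the edges of the cube in direction $i$. Join two of them if they lie in a common square face. Then $\Gamma_i$ is the graph of a $(d-1)$-cube, so it is edge-transitive and 2-connected.

Ignore the null set on which two labels coincide. For a face $F$ containing direction $i$, with edges $e,e'$ in that direction, put

$$z_{F,i}=\big\lfloor\log_2(|t_e-t_{e'}|/\delta^{1/2})\big\rfloor.$$

If $F$ has directions $i$ and $j$, then $z_{F,i}+z_{F,j}\le0$. Let $\mathcal C$ be the cone of real vectors satisfying these inequalities.

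Regard $z_{F,i}$ as a weight on the corresponding edge of $\Gamma_i$. Let $\phi(z)$ be the sum over $i$ of the weight of a minimum spanning tree of $\Gamma_i$. These trees have $G-d$ edges in all. Integrating along them shows that the labelings with a given $z$ have volume $O(\delta^{(G-d)/2}2^{\phi(z)})$. It suffices to show that $\phi(z)\le-c\|z\|$ on $\mathcal C$ for some $c>0$, for then the sum over integer vectors $z$ converges.

By edge-transitivity, the average weight of a spanning tree of $\Gamma_i$ is a fixed positive multiple of $\sum_Fz_{F,i}$. Hence $\phi\le0$ on $\mathcal C$.

Suppose $\phi(z)=0$. Then $z_{F,i}+z_{F,j}=0$ for every face, and all spanning trees of each $\Gamma_i$ have the same weight. By exchanging edges, we see that any two edges on a common cycle have the same weight. As $\Gamma_i$ is 2-connected, $z_{F,i}$ is a constant $z_i$. Since $z_i+z_j=0$ for all $i\ne j$, and $d\ge3$, we get $z=0$.

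The function $\phi$ is continuous and positively homogeneous, so the required bound follows by compactness. ∎

**Verification of (2) and (3).** We have $\sum_{k,j}\rho_{kj}=O(n^{1/2}s_0^{-(d+1)/2-\varepsilon})=o(n)$. Also $\sum_{k,j}m_{kj}=\Theta(\theta n)$, with constants independent of $C$ and $s_K$. So $\theta$ lies between two positive constants depending only on $d$.

From $\mu=W_ks^{d-1}2^{-\varepsilon j}$ and $q=2^{-j}/s$ we get

$$1/\alpha=\mu q^{1-\kappa}\ge\theta\,ns_0^{d+\kappa}\;2^{(d+\kappa-2-\varepsilon)k}\;2^{(\kappa-1-\varepsilon)j}.$$

Here $\kappa\ge4/3$. The factor $ns_0^{d+\kappa}$ is of order $n^{1/6}$ if $d=2$, and is at least $(C/2)^{d+\kappa}$ if $d\ge3$. This gives (3) for large $C$.

For (2), note that $2^j\le1/s$. If $d=2$, then $\mu\ge\theta n^{1/2}s^{1+2\varepsilon}$ and $s\ge n^{-1/4}/2$. Therefore $\mu=\Omega(n^{0.24})$, $D=\Omega(n^{1/8})$, and

$$\frac D\mu\le\frac{s^{1/2-3\varepsilon}}\theta,\qquad
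\frac{(D/s)^{1/2}}\mu\le\frac{n^{-1/4}s^{-3/4-5\varepsilon/2}}\theta=O(n^{-1/20}).$$

So (2) holds if $s_K$ is small enough.

If $d\ge3$, then $\mu\ge\theta ns_0^{2+\varepsilon}s^{d-1}$ and $ns_0^{d+1}\ge s_0^{1-\kappa}$. Therefore $\mu\ge\theta s_0^{1-\kappa+\varepsilon}$ and $D\ge s_0^{(1-\kappa)/2}$. The resulting upper bounds on the two ratios are largest at $s=s_0$, which gives

$$\frac D\mu\le\frac{s_0^{(\kappa-1)/2-2\varepsilon}}\theta,\qquad
\frac{(D/s)^{1/2}}\mu\le\frac{s_0^{3(\kappa-1)/4-1/2-3\varepsilon/2}}\theta.$$

Since $\kappa\ge12/7$, both exponents are positive; the second is at least $1/28-3/200$. ∎
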